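\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem]{claim}
\newcommand{\C}{\mathrm{C}}
\newcommand{\UC}{\mathrm{UC}}
\newcommand{\bp}{\mathrm{bp}}
\newcommand{\Par}{\mathrm{Par}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Almost-Everywhere Optimal Unambiguous DNFs\\ and Alon-Saks-Seymour}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct unambiguous DNFs of width $O(\sqrt N)$ on $N$ variables for which all but a $2^{-\Omega(\sqrt N)}$ fraction of the inputs are $0$-inputs whose certificates must fix $0.99N$ variables. Pabbaraju (2026) proved the optimal quadratic separation in the worst case, with a DNF whose typical input has a certificate of size $O(\sqrt N)$. We also determine, up to a factor $O(\log(1/\eps))$, the width needed to force certificates of size $(1-\eps)N$, and we prove that the quadratic separation cannot hold at every $0$-input. Our construction lifts to communication complexity with the one-bit XOR gadget, under the uniform distribution. It gives optimal counterexamples to the Alon-Saks-Seymour conjecture with chromatic number $|V|^{1-o(1)}$, and an optimal co-nondeterministic lower bound for Clique versus Independent Set that holds on almost all inputs drawn from a product distribution.
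\end{abstract}

\section{Introduction}
\label{sec:intro}

How many inputs of an unambiguous DNF can be hard to certify? We first fix the terminology needed to make this question precise. Logarithms are to base $2$, and densities and probabilities over $\{0,1\}^N=\F_2^N$ refer to the uniform distribution.

\paragraph{Unambiguous DNFs.} A \emph{term} is a conjunction of literals on distinct variables. A DNF of \emph{width} $k$ is a disjunction of terms with at most $k$ literals each. It is \emph{unambiguous} if no input satisfies two of its terms. In that case any two terms contain a pair of opposite literals, and there are at most $2^k$ terms. We write $\UC_1(f)$ for the least width of an unambiguous DNF computing $f$.

A \emph{$0$-certificate} is a partial assignment all of whose completions are $0$-inputs of $f$. For a $0$-input $x$, let $\C_0(f,x)$ be the least number of variables fixed by a $0$-certificate that agrees with $x$. Let $\C_0(f)$ be the maximum of this quantity over all $0$-inputs.

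Every $f$ satisfies $\C_0(f)\le\UC_1(f)^2$ \cite{Goos}. Puzzle I of Balodis, Ben-David, G\"o\"os, Jain and Kothari \cite{BBGJK} asks how close to this bound one can get. They matched it up to polylogarithmic factors. Pabbaraju \cite{Pab} then matched it up to a constant factor, with an unambiguous DNF on $n^2$ variables that has width $O(n)$ and $\C_0=\Omega(n^2)$. Ambainis, Iraids and Kokainis \cite{AIK} and Ben-David and Kothari \cite{BK} have since used related functions to separate certificate complexity from randomized and quantum query complexity.

The lower bounds in \cite{Pab,AIK,BK} are each proved at one specially chosen input, and typical inputs can be far easier. The terms of Pabbaraju's DNF fall into $n$ groups, and all terms in a group share $n-1$ negative literals. With probability at least $1-n2^{1-n}$, a random input violates a shared literal in every group, and so has a certificate of size at most $n$. One can make the hard input typical by replacing each variable with an AND of $3\log n$ new variables, but this brings the logarithmic losses back. We are led to the following stronger form of the puzzle.

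\paragraph{Puzzle I, almost everywhere.} Is there a family of functions $f$, with $\UC_1(f)\to\infty$, for which a $1-o(1)$ fraction of all inputs $x$ satisfy $f(x)=0$ and $\C_0(f,x)\ge\Omega(\UC_1(f)^2)$?

\subsection{Optimal Solution on Almost All Inputs}

The answer is yes, and a typical certificate can even be forced to contain nearly the whole input.

\begin{restatable}[Almost-everywhere Separation]{theorem}{Main}
\label{thm:main}
There is a constant $\kappa$ such that, whenever $N\ge\kappa$ and $\kappa(\log N)/N\le\eps\le1/2$, there is an unambiguous DNF $F:\{0,1\}^N\to\{0,1\}$ of width at most $\kappa\sqrt{N/\eps}\,\log(1/\eps)$ with
\[
\Pr_x\big[F(x)=0\ \text{ and }\ \C_0(F,x)>(1-\eps)N\big]\ \ge\ 1-2^{-\sqrt{\eps N}/\kappa}.
\]
\end{restatable}

Taking $N=n^2$ and $\eps$ constant gives width $O(n)$, and extends the conclusion of \cite[Theorem 1]{Pab} from the worst input to all but a $2^{-\Omega(n)}$ fraction of inputs. This fraction is optimal up to the constant in the exponent, since a single term already accepts a $2^{-O(n)}$ fraction. Taking $\eps\to0$ shows that every width $\omega(\sqrt N)$ allows certificate complexity $(1-o(1))N$.

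Our second theorem shows that neither the width nor the words ``almost all'' leave much room for improvement.

\begin{restatable}[Optimality]{theorem}{Limits}
\label{thm:limits}
Let $f\not\equiv1$ be an unambiguous DNF of width $k\ge2$ on $N$ variables.
\begin{enumerate}
\item[(a)] If $16/N\le\eps\le1/2$ and $\C_0(f)\ge(1-\eps)N$, then $k\ge\frac1{48}\sqrt{N/\eps}$.
\item[(b)] Some $0$-input $x$ has $\C_0(f,x)=O(k^2/\log k)$.
\end{enumerate}
\end{restatable}

By (a), the width in Theorem~\ref{thm:main} is within a factor $O(\log(1/\eps))$ of the width needed to make even one input that hard. By (b), a quadratic separation can never hold at all $0$-inputs. We do not know whether the factor $\log(1/\eps)$ is needed, or whether the bound in (b) is tight.

\subsection{Application: Alon-Saks-Seymour and Clique versus Independent Set}

For a two-party function $h$, a \emph{$b$-rectangle} is a product set on which $h$ equals $b$. We write $\Par_1(h)$ for the least number of $1$-rectangles that partition $h^{-1}(1)$. Pabbaraju \cite[Theorem 2]{Pab} composes the DNF with a cyclic gadget on three bits per party, and shows by a spectral argument that $2^{\Omega(n^2)}$ $0$-rectangles are needed to cover the diagonal of the resulting matrix. That paper lists XOR among the gadgets that were tried without success.

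For the DNF underlying Theorem~\ref{thm:main}, the XOR gadget works. Moreover, almost every translate of the diagonal is hard to cover.

\begin{restatable}[One-bit Lifting]{theorem}{Lifting}
\label{thm:lifting}
There is a constant $\gamma>0$ such that the following holds for all large $n$. There are an unambiguous DNF $f:\F_2^{n^2}\to\{0,1\}$ of width $O(n)$ and a set $L\subseteq f^{-1}(0)$ of density at least $1-2^{-n/200}$, with $0\in L$, such that for every $z\in L$ and every $S\subseteq\F_2^{n^2}$ of density at least $2^{-\gamma n^2}$,
\[
f(z+x+y)=1\qquad\text{for some }x,y\in S.
\]
Consequently, for every $z\in L$, each $0$-rectangle of $(x,y)\mapsto f(x+y)$ contains less than a $2^{-\gamma n^2}$ fraction of the pairs with $x+y=z$.
\end{restatable}

Let $\bp(G)$ be the least number of complete bipartite graphs that partition the edges of $G$. The Alon-Saks-Seymour conjecture, $\chi(G)\le\bp(G)+1$, was disproved by Huang and Sudakov \cite{HS}. After the improvements in \cite{Goos,BHT,BBGJK}, Pabbaraju \cite[Theorem 3]{Pab} reached $\chi(G)\ge\exp(\Omega(\log^2\bp(G)))$, with graphs satisfying $\chi(G)\ge|V(G)|^{\Omega(1)}$. The order of the exponent is optimal \cite{MV}, and we do not try to improve its constant. We attain it with graphs that satisfy stronger conclusions.

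\begin{restatable}[Alon-Saks-Seymour]{theorem}{Graphs}
\label{thm:graphs}
There are constants $c,c'>0$ such that for all large $N$ there are graphs $G\subseteq G^+$ on a common set $V$ of $2^N$ vertices with the following properties, where $\tau=2^{c'\sqrt N}$.
\begin{enumerate}
\item[(a)] $\bp(G)\le\tau$.
\item[(b)] Every independent set of $G$ has at most $\tau$ vertices. Hence $\chi(G)\ge|V|/\tau=|V|^{1-o(1)}$, and $\chi(G)\ge\exp(\Omega(\log^2\bp(G)))$.
\item[(c)] $G^+$ has maximum degree at most $2^{-c\sqrt N}|V|$. Whenever $G$ has no edge between two sets $X,Y\subseteq V$, which may overlap, all but at most $\tau(|X|+|Y|)$ pairs in $X\times Y$ are edges of $G^+$.
\end{enumerate}
\end{restatable}

Parts (a) and (b) come from sampling vertices. They need only a bound on the density of independent sets, of the kind that the argument in \cite{Pab} also provides. Part (c) is where almost-everywhere hardness enters: it confines all large empty bipartite subgraphs of $G$, up to a few pairs each, to one fixed sparse graph. It yields the next two corollaries.

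\begin{corollary}[Communication Separation]
\label{cor:comm}
For all large $N$ there are $h:\{0,1\}^N\times\{0,1\}^N\to\{0,1\}$ with $\log\Par_1(h)=O(\sqrt N)$ and an integer $d=N-O(\sqrt N)$ such that $h^{-1}(1)$, together with any $2^d$ $0$-rectangles, covers only a $2^{-\Omega(\sqrt N)}$ fraction of the inputs. In particular, every deterministic protocol for $h$ sends more than $d=\Omega(\log^2\operatorname{rank}(h))$ bits on all but a $2^{-\Omega(\sqrt N)}$ fraction of the inputs.
\end{corollary}

In the Clique versus Independent Set problem on an $m$-vertex graph, one party holds a clique, the other holds an independent set, and they must decide whether the two meet. Yannakakis \cite{Yan} solved it with $O(\log^2m)$ bits. Pabbaraju \cite{Pab} showed that certifying disjointness takes $\Omega(\log^2m)$ bits in the worst case. We show that this remains true when the two inputs are independent and only a polynomially small fraction of them must be certified.

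\begin{corollary}[Clique versus Independent Set]
\label{cor:cis}
There is a constant $c_0>0$ such that for all large $m$ there is an $m$-vertex graph, with a random clique $\mathcal K$ and a random independent set $\mathcal I$ drawn independently of each other, for which $\Pr[\mathcal K\cap\mathcal I=\emptyset]\ge1-m^{-c_0}$ and the following holds. Any nondeterministic protocol of cost at most $c_0\log^2m$ that never accepts an intersecting pair accepts $(\mathcal K,\mathcal I)$ with probability at most $m^{-c_0}$.
\end{corollary}

\subsection{Application: Query Complexity}

An unambiguous DNF is the sum of its terms, so its degree as a real polynomial is at most its width. The inputs that reach a leaf at depth $d$ of a parity decision tree form an affine subspace of codimension at most $d$. Applying Theorem~\ref{thm:lifting} to linear subspaces $S$ therefore strengthens the separation $\C_0(f)\ge\Omega(\deg(f)^2)$ of \cite{Pab} as follows.

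\begin{corollary}[Parity Queries vs.\ Degree]
There are Boolean functions of degree $O(n)$ for which every parity decision tree makes $\Omega(n^2)$ queries on all but a $2^{-\Omega(n)}$ fraction of the inputs.
\end{corollary}

\section{Overview of Techniques}

Section~\ref{sec:dnf} defines the DNF $f$, Section~\ref{sec:lifting} proves Theorem~\ref{thm:lifting}, and Section~\ref{sec:main} deduces Theorem~\ref{thm:main}. Theorem~\ref{thm:limits} is proved in Appendix~\ref{app:limits}. Theorem~\ref{thm:graphs} and its corollaries are proved in Appendix~\ref{app:graphs}.

\paragraph{Unambiguous DNFs.} We keep the architecture of \cite{Pab}. There are $n$ buckets of $n$ variables, and every two buckets are compared by reading them in fixed random orders. A term certifies that one bucket wins all its comparisons, at a total cost of $O(n)$ literals. As in \cite{AIK}, the order in which a bucket is read depends only on its opponent.

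The new ingredient is the rule for comparing buckets. In \cite{Pab,AIK}, the bucket with the earlier \emph{first one} wins, so a single stray $1$ can eliminate an opponent. We say that a bucket \emph{dips} at time $t$ if at least a tenth of its first $t$ bits are zeros, and we let the bucket with the earlier \emph{last dip} win. A bucket that is nearly all ones stops dipping early in most orders, while a typical bucket keeps dipping. The winner needs to exhibit only one late enough dip of each opponent. Stray ones now postpone such a dip instead of ruling it out.

\paragraph{One-bit Lifting.} Given a large set $S$, we fix a few coordinates so that the others have nearly full min-entropy. This is the density restoration step of G\"o\"os, Lovett, Meka, Watson and Zuckerman \cite{GLMWZ}. Concentration of measure then lets us make one bucket of $z+x+y$ nearly all ones. The remaining entropy makes the other buckets dip in time. We never need to prescribe their bits exactly, which is why a gadget as weak as XOR suffices.

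\paragraph{Certificates of Nearly Full Size.} We compose $f$ with a sparse linear map in which any $\eps N$ columns span a subspace of small codimension. A partial assignment with $\eps N$ free variables is mapped onto a large affine subspace, and Theorem~\ref{thm:lifting} finds a $1$-input there.

\section{The Unambiguous DNF}
\label{sec:dnf}

\paragraph{Choosing the orders.} Given permutations $\sigma_1,\dots,\sigma_n$ of $[n]$, write $P_j(t)=\{\sigma_j(1),\dots,\sigma_j(t)\}$, with $P_j(0)=\emptyset$. For $U\subseteq[n]$, let $d_j(U)$ be the largest $t\in[n]$ with
\[
|U\cap P_j(t)|\ \ge\ \Big(\frac{|U|}{n}+\frac1{20}\Big)t,
\]
and let $d_j(U)=0$ if there is no such $t$. The inequality fails at $t=n$, so $d_j(U)<n$.

\begin{lemma}[Good Orders]
\label{lem:orders}
There is an absolute integer constant $K_1$ such that, for every $n$, the permutations can be chosen to satisfy $\sum_{j=1}^nd_j(U)\le K_1n$ for all $U\subseteq[n]$.
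\end{lemma}

\begin{proof}
Choose the permutations uniformly and independently, and fix $U$. Hoeffding's inequality for sampling without replacement \cite{Hoe} gives $\Pr[d_j(U)=t]\le e^{-t/200}$ for $t\ge1$, and this bound is trivial for $t=0$. Hence
\[
\E\,e^{d_j(U)/400}\le\beta:=(1-e^{-1/400})^{-1}.
\]
By independence and Markov's inequality, $\Pr[\sum_jd_j(U)>K_1n]\le\beta^ne^{-K_1n/400}$. This is at most $4^{-n}$ for $K_1=\lceil400\ln(4\beta)\rceil$. A union bound over the $2^n$ sets $U$ finishes the proof.
\end{proof}

Fix such permutations, and put $K=3K_1+321$.

\paragraph{Buckets and dips.} Index the variables by $[n]\times[n]$, and call $B_j=\{j\}\times[n]$ the $j$th bucket. For an input $z$, let $z_j\in\{0,1\}^n$ be its restriction to $B_j$. A string $u\in\{0,1\}^n$ is \emph{heavy} if it has at most $n/20$ zeros, and \emph{light} if it has at most $0.55n$ ones.

A time $t\in[n]$ is a \emph{$j$-dip} of $u$ if $u$ has at least $t/10$ zeros in $P_j(t)$. Let $r_j(u)$ be the largest $j$-dip of $u$, or $0$ if there is none. If $u$ is heavy with zero set $U$, then $|U|/n+1/20\le1/10$, and so $r_j(u)\le d_j(U)$. Thus
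\begin{equation}
\label{eq:heavy}
u\text{ heavy}\quad\Longrightarrow\quad r_j(u)<n\text{ for all }j,\quad\text{and}\quad\sum_jr_j(u)\le K_1n.
\end{equation}

\paragraph{Defining the function.} For $i\ne j$, let $t_{ij}(z)$ be the smallest $i$-dip of $z_j$ that is larger than $r_j(z_i)$, or $\infty$ if there is none. Bucket $i$ \emph{wins} on $z$ if
\[
z_i\text{ is heavy}\qquad\text{and}\qquad\sum_{j\ne i}t_{ij}(z)\le Kn.
\]
Set $f(z)=1$ if and only if some bucket wins.

\begin{lemma}[Unambiguity]
\label{lem:width}
The function $f$ has an unambiguous DNF of width $(K+1)n$.
\end{lemma}

\begin{proof}
If bucket $i$ wins, then $r_i(z_j)\ge t_{ij}(z)>r_j(z_i)$ for every $j\ne i$. If bucket $j$ also won, the opposite inequality would hold. So at most one bucket wins.

The following decision tree tests whether bucket $i$ wins. Read $z_i$, and reject unless it is heavy. This determines every $r_j(z_i)$. Then, for each $j\ne i$ in turn, read $z_j$ in the order $\sigma_i$ until the first $i$-dip after time $r_j(z_i)$. Reject if some bucket has no such dip, or if this stage would need more than $Kn$ queries. Otherwise accept.

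The tree has depth at most $(K+1)n$. Take one term for each accepting leaf of each of the $n$ trees. An input reaches one leaf in each tree, and at most one tree accepts it.
\end{proof}

\paragraph{The hard inputs.} Let $L$ be the set of inputs all of whose buckets are light. Then $0\in L$. No light string is heavy, so $f$ vanishes on $L$. By Hoeffding's inequality, the complement of $L$ has density at most $ne^{-n/200}$, which is at most $2^{-n/200}$ for large $n$.

\section{One-bit Lifting}
\label{sec:lifting}

We now prove that $f$ and $L$ have the remaining properties claimed in Theorem~\ref{thm:lifting}.

\Lifting*

Put $\delta=1/4000$ and $\gamma=\delta^2$, and assume that $n$ is large, in particular $n\ge1/\delta$. Fix $z\in L$ and a set $S$ of density at least $2^{-\gamma n^2}$. Let $O_j\subseteq[n]$ be the set of ones of $z_j$. Since $z_j$ is light, the definition of $d_i$ gives
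\begin{equation}
\label{eq:light}
d_i(O_j)<t\le n\quad\Longrightarrow\quad z_j\text{ has at least }0.4t\text{ zeros in }P_i(t).
\end{equation}

\subsection{Restoring Density}

Let $X^0$ be uniform on $S$. Choose an inclusion-maximal set of coordinates $I$ for which some $\alpha\in\{0,1\}^I$ satisfies $\Pr[X^0_I=\alpha]\ge2^{-(1-\delta)|I|}$. Such a set exists because the empty set qualifies. Since
\[
2^{-(1-\delta)|I|}\le\frac{2^{n^2-|I|}}{|S|}\le2^{\delta^2n^2-|I|},
\]
we have $|I|\le\delta n^2$. Let $X$ be $X^0$ conditioned on $X^0_I=\alpha$. The maximality of $I$ gives
\begin{equation}
\label{eq:dense}
\Pr[X_Q=b]\le2^{-(1-\delta)|Q|}\qquad\text{for all $Q$ disjoint from $I$ and all }b\in\{0,1\}^Q.
\end{equation}

\subsection{Making One Bucket Heavy}

Lemma~\ref{lem:orders}, applied to each $O_j$, gives $\sum_i\sum_jd_i(O_j)\le K_1n^2$. So each of the two conditions
\begin{equation}
\label{eq:choice}
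\sum_jd_i(O_j)\le2K_1n,\qquad|I\cap B_i|\le2\delta n
\end{equation}
fails for fewer than half of the indices $i$. Fix an $i$ satisfying both. For $Q$ disjoint from $I\cup B_i$, applying \eqref{eq:dense} to $(B_i\setminus I)\cup Q$ shows that, for all $a$ and $b$,
\begin{equation}
\label{eq:joint}
\Pr[X_i=a,\ X_Q=b]\le2^{-(1-3\delta)n-(1-\delta)|Q|}.
\end{equation}
Let $A=\{a\in\{0,1\}^n:\Pr[X_i=a]\ge2^{-n-1}\}$. Then $\Pr[X_i\in A]\ge1/2$. By \eqref{eq:joint} with $Q=\emptyset$, the density of $A$ is at least $2^{-3\delta n-1}\ge2^{-n/1000}$.

\begin{claim}[Heavy Pair]
There are $a,a'\in A$ such that $z_i+a+a'$ is heavy.
\end{claim}

\begin{proof}
Let $A'=A+z_i+1^n$. We must show that $A$ and $A'$ are within Hamming distance $n/20$. Suppose they are not, and let $D(u)$ be the distance from $u\in\{0,1\}^n$ to $A$. Then $D=0$ on $A$ and $D>n/20$ on $A'$. So either $D\le\E D-n/40$ throughout $A$, or $D\ge\E D+n/40$ throughout $A'$.

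Changing one bit changes $D$ by at most $1$. By the bounded differences inequality \cite{McD}, each of these two events has probability at most $e^{-2(n/40)^2/n}=e^{-n/800}$. This is less than $2^{-n/1000}$, contradicting the density of $A$ and $A'$.
\end{proof}

Fix such $a$ and $a'$, and fix any $y$ in the support of $X$ with $y_i=a'$. Draw $x$ from the distribution of $X$ conditioned on $X_i=a$, and set
\[
Z=z+x+y.
\]
Both $x$ and $y$ lie in $S$, so it suffices to show that bucket $i$ wins on $Z$ with positive probability.

We will use three properties of $Z$. First, $Z_i$ is a fixed heavy string. Second, $Z_I=z_I$, because $x_I=y_I=\alpha$. Third, dividing \eqref{eq:joint} by $\Pr[X_i=a]\ge2^{-n-1}$ gives
\begin{equation}
\label{eq:Z}
\Pr[Z_Q=b]\le2^{n/1000-(1-\delta)|Q|}\qquad\text{for all $Q$ disjoint from $I\cup B_i$ and all }b.
\end{equation}

\subsection{Bounding the Delays}

A \emph{profile} is an integer vector $s=(s_j)_{j\ne i}$ in which each entry satisfies either $s_j=0$ or $d_i(O_j)<s_j\le n$. Write $|s|=\sum_js_j$. Let $E_s$ be the event that, for every $j$ with $s_j>0$, the time $s_j$ is not an $i$-dip of $Z_j$.

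\begin{claim}[Long Delays Are Unlikely]
\label{clm:delay}
Every profile $s$ satisfies $\Pr[E_s]\le2^{n/1000-|s|/20}$.
\end{claim}

\begin{proof}
Assume $\Pr[E_s]>0$. Let $Q_0$ be the set of coordinates in $\bigcup_{j\ne i}(\{j\}\times P_i(s_j))$ at which the fixed input $z$ is zero. By \eqref{eq:light}, $|Q_0|\ge0.4|s|$. On the event $E_s$, the string $Z$ has at most $|s|/10\le|Q_0|/4$ zeros in $Q_0$.

Since $Z_I=z_I$, every coordinate of $Q_0\cap I$ is one of these zeros. So the fixed set $Q=Q_0\setminus I$ has size at least $\frac34|Q_0|\ge0.3|s|$. Moreover, on $E_s$ the number of zeros of $Z_Q$ is at most
\[
|Q_0|/4-|Q_0\cap I|\le|Q|/4.
\]
The binary entropy of $1/4$ is less than $0.812$, so at most $2^{0.812|Q|}$ strings in $\{0,1\}^Q$ have this few zeros. By \eqref{eq:Z},
\[
\Pr[E_s]\le2^{n/1000-(1-\delta-0.812)|Q|}\le2^{n/1000-|Q|/6}\le2^{n/1000-|s|/20}.\qedhere
\]
\end{proof}

\subsection{Concluding the Proof}

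Call a profile \emph{bad} if it has one entry equal to $n$ and all other entries zero, or if $|s|>320n$. Every vector of the first kind is a profile, because $d_i(O_j)<n$. By Claim~\ref{clm:delay}, the events $E_s$ of the first kind have total probability at most $n2^{n/1000-n/20}$. For the second kind, we use $\sum_{t\ge0}2^{-t/40}<64$ to get
\[
\sum_{|s|>320n}\Pr[E_s]\ \le\ 2^n\cdot2^{-320n/40}\sum_s2^{-|s|/40}\ \le\ 2^{-7n}\cdot64^n\ =\ 2^{-n}.
\]
For large $n$, there is therefore an outcome $Z$ for which $E_s$ fails for every bad profile $s$. We show that bucket $i$ wins on this $Z$.

Since the events of the first kind fail, $n$ is an $i$-dip of every $Z_j$ with $j\ne i$. By \eqref{eq:heavy} we have $r_j(Z_i)<n$, so every $t_{ij}(Z)$ is at most $n$. Let $b_j=\max\{r_j(Z_i),d_i(O_j)\}$. Then $\sum_{j\ne i}b_j\le3K_1n$, by \eqref{eq:heavy} and \eqref{eq:choice}. Define
\[
s_j=\begin{cases}t_{ij}(Z)-1&\text{if }t_{ij}(Z)-1>b_j,\\0&\text{otherwise.}\end{cases}
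\]
This is a profile. Each nonzero $s_j$ lies strictly between $r_j(Z_i)$ and $t_{ij}(Z)$, so it is not an $i$-dip of $Z_j$. Thus $E_s$ holds, and hence $|s|\le320n$. Finally,
\[
\sum_{j\ne i}t_{ij}(Z)\le\sum_{j\ne i}(s_j+b_j+1)\le(320+3K_1+1)n=Kn.
\]
So bucket $i$ wins, and $f(z+x+y)=1$.

For the last sentence of the theorem, let $R\times R'$ be a $0$-rectangle and let $z\in L$. The pairs in the rectangle with sum $z$ correspond to the points of $S=R\cap(R'+z)$. For $x,y\in S$ we have $(x,y+z)\in R\times R'$, so $f(z+x+y)=0$. By what we just proved, $S$ has density less than $2^{-\gamma n^2}$. \qed

\section{Certificates of Nearly Full Size}
\label{sec:main}

We need one more ingredient for Theorem~\ref{thm:main}. Below, $\gamma$ is the constant from Theorem~\ref{thm:lifting}.

\begin{lemma}[Sparse Matrix]
\label{lem:matrix}
Let $N$ and $\eps$ be as in Theorem~\ref{thm:main}, with $\kappa$ large enough, and let $M$ be an integer with $\eps N/4\le M\le\eps N/2$. There is a matrix $H\in\F_2^{M\times N}$ of rank $M$, with $O(\eps^{-1}\log(1/\eps))$ ones in each row, in which every set of at least $\eps N$ columns has rank at least $(1-\gamma)M$.
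\end{lemma}

\begin{proof}
Let $p=\frac4{\gamma M}\ln(8e/\eps)$. Since $\eps N\ge\kappa\log N$, we have $p\le1/2$. Take a random $M\times N$ matrix whose entries are independently $1$ with probability $p$.

A random column lies in a fixed subspace of codimension $r$ with probability at most $(1-p)^r$. This is an observation of Odlyzko \cite{Odl}: within the subspace, some $r$ coordinates are determined by the others.

Let $\ell=\lceil\eps N\rceil\ge2M$, and expose a fixed set of $\ell$ columns one at a time. Suppose their span has codimension more than $\gamma M/2$. Then at least $\ell-M\ge\ell/2$ of them lie in the span of their predecessors, and each of those spans also has codimension more than $\gamma M/2$. A union bound over the positions of these columns bounds the probability of this event by
\[
2^\ell e^{-p\gamma M\ell/4}=\Big(\frac\eps{4e}\Big)^\ell.
\]
There are at most $(e/\eps)^\ell$ sets of $\ell$ columns. So with probability at least $3/4$, all of them have rank at least $(1-\gamma/2)M$. With probability at least $1/2$, the matrix has at most $2pMN$ ones. Fix a matrix with both properties.

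Delete the rows with more than $4pN/\gamma=O(\eps^{-1}\log(1/\eps))$ ones. There are at most $\gamma M/2$ of them, so the rank of each set of columns drops by at most $\gamma M/2$. Next, keep only a maximal independent set of the remaining rows, which changes none of these ranks. Finally, append unit vectors until there are $M$ independent rows, which lowers none of them.
\end{proof}

\Main*

\begin{proof}
Let $n=\lfloor\sqrt{\eps N/2}\rfloor$ and $M=n^2$. If $\kappa$ is large, then $M\ge\eps N/4$ and $n$ is large enough for Theorem~\ref{thm:lifting}. Take $f$ and $L$ from that theorem and $H$ from Lemma~\ref{lem:matrix}, and define
\[
F(x)=f(Hx).
\]

\paragraph{Width.} A term of $f$, evaluated at $Hx$, depends on at most
\[
O\big(n\,\eps^{-1}\log(1/\eps)\big)=O\big(\sqrt{N/\eps}\,\log(1/\eps)\big)
\]
variables of $x$. Replace it by one term for each assignment to those variables that satisfies it. The resulting DNF computes $F$ and is unambiguous.

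\paragraph{Certificates.} Since $H$ has rank $M$, the vector $Hx$ is uniform when $x$ is. So $Hx\in L$ with probability at least $1-2^{-n/200}\ge1-2^{-\sqrt{\eps N}/400}$. Fix an $x$ with $Hx\in L$. Then $F(x)=0$.

Consider a partial assignment that agrees with $x$ and leaves at least $\eps N$ variables free. Let $S$ be the span of the corresponding columns of $H$, so that $H$ maps the completions of the assignment onto $Hx+S$. The subspace $S$ has density at least $2^{-\gamma n^2}$, and $S+S=S$. By Theorem~\ref{thm:lifting}, $Hx+S$ contains a $1$-input of $f$. So the assignment is not a $0$-certificate, and $\C_0(F,x)>(1-\eps)N$.
\end{proof}

\appendix

\section{Optimality of Theorem~\ref{thm:main}}
\label{app:limits}

\Limits*

\begin{proof}[Proof of (a)]
We use the bound $\C_0\le\UC_1^2$ of \cite{Goos}. If $\eps>1/16$, it gives $k^2\ge N/2\ge N/(32\eps)$, which suffices. So assume $\eps\le1/16$, and put $p=4\eps\le1/4$.

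After negating variables, we may assume that $f(0^N)=0$ and $\C_0(f,0^N)\ge(1-\eps)N$. For a term $T$, let $T^+$ and $T^-$ be its sets of positive and negative variables. Set each variable to $1$ independently with probability $2p$. The terms are disjoint events, so
\[
\sum_T(2p)^{|T^+|}(1-2p)^{|T^-|}\le1.
\]

Now let $R$ contain each variable independently with probability $p$, and obtain $f_R$ by setting the variables outside $R$ to $0$. A term survives exactly when $T^+\subseteq R$, and it then has $w_T=|T^+|+|T^-\cap R|$ literals. Since $1+p\le(1+6p)(1-2p)$,
\[
\E\sum_{T:\,T^+\subseteq R}2^{w_T}=\sum_T(2p)^{|T^+|}(1+p)^{|T^-|}\le(1+6p)^k\le2^{9pk}.
\]
By Markov's inequality, $f_R$ has width at most $1+9pk=1+36\eps k$ with probability at least $1/2$. By Chebyshev's inequality, $\Pr[|R|\le2\eps N]\le1/(\eps N)\le1/16$. So we can fix an $R$ with $|R|>2\eps N$ for which the width bound holds.

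The DNF $f_R$ is unambiguous. A certificate for its all-zero input, together with the variables outside $R$, certifies $f(0^N)=0$. Hence
\[
(1-\eps)N\le N-2\eps N+(1+36\eps k)^2.
\]
This gives $36\eps k\ge\sqrt{\eps N}-1\ge\frac34\sqrt{\eps N}$, that is, $k\ge\frac1{48}\sqrt{N/\eps}$.
\end{proof}

\begin{proof}[Proof of (b)]
A variable is \emph{sensitive} at an input if flipping it changes the value of the function. Starting from the empty assignment, we grow a partial assignment $\rho$ while keeping $f_\rho\not\equiv1$. Here $f_\rho$ is the unambiguous DNF formed by the terms consistent with $\rho$, with their fixed literals removed.

\paragraph{Using sensitive $1$-inputs.} Suppose that some $1$-input $x$ of $f_\rho$ has at least $\sqrt k$ sensitive variables. They all occur in the term $T$ that $x$ satisfies. For each such variable $v$, let $T^v$ be the partial assignment to the variables of $T$ that violates $T$ at $v$ and nowhere else.

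The term $T$ is consistent with no $T^v$. Any other term conflicts with $T$ somewhere, and it can be consistent with $T^v$ only if $v$ is the sole variable of conflict. So each term is consistent with at most one $T^v$. Choose $v$ so that at most a $1/\sqrt k$ fraction of the terms are consistent with $T^v$, and extend $\rho$ by $T^v$. The new restriction is not identically $1$, since $x$ with $v$ flipped is a $0$-input.

Repeat this step as long as possible. There are at most $2^k$ terms at the start, so there are at most $1+2k/\log k$ steps. At the end, $\rho$ fixes at most $k+2k^2/\log k$ variables, and every $1$-input of $f_\rho$ has fewer than $\sqrt k$ sensitive variables.

\paragraph{Finishing the certificate.} This part follows Nisan \cite{Nis} and Ben-David, Hatami and Tal \cite{BHT}. Take any $0$-input $y$ of $f_\rho$, and write $y^D$ for $y$ with the variables in $D$ flipped. A \emph{block} is an inclusion-minimal set $D$ with $f_\rho(y^D)=1$. Every variable of a block $D$ is sensitive at $y^D$, so $|D|<\sqrt k$.

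Let $D_1,\dots,D_b$ be a maximal family of pairwise disjoint blocks. Fixing $y$ on their union certifies $f_\rho(y)=0$, because a $1$-input agreeing with $y$ there would yield another disjoint block.

It remains to bound $b$. Let $T_l$ be the term satisfied by $y^{D_l}$. It has a literal in $D_l$ that is false at $y$, so the terms $T_l$ are distinct. For $l\ne l'$, the terms $T_l$ and $T_{l'}$ conflict at a variable, which must lie in $D_l\cup D_{l'}$. So $T_l$ has a variable in $D_{l'}$, or $T_{l'}$ has a variable in $D_l$. Each term meets at most $k$ of the blocks, so $\binom b2\le bk$ and $b\le2k+1$.

Together with $\rho$, this gives a $0$-certificate of $f$ of size at most
\[
k+\frac{2k^2}{\log k}+(2k+1)\sqrt k=O\Big(\frac{k^2}{\log k}\Big).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:graphs} and Its Corollaries}
\label{app:graphs}

We sample vertices from the Cayley graph defined by $f$. Sampling from a graph whose independent sets lie in a short list of small sets is a known device; see \cite{BS,AS}.

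\Graphs*

\begin{proof}
Take $f$ and $L$ from Theorem~\ref{thm:lifting} with $n=\lceil\sqrt{2N/\gamma}\rceil$, so that $2^{-\gamma n^2}\le4^{-N}$. Let $k=O(\sqrt N)$ be the width of $f$. Let $\Gamma$ be the graph on $\F_2^{n^2}$ in which $x$ and $y$ are adjacent when $f(x+y)=1$. It has no loops, because $f(0)=0$.

\paragraph{Bicliques of $\Gamma$.} A term of $f$ has the form $z_Q=b$, with $|Q|\le k$ and $b\ne0$. The edges it creates are partitioned by the bicliques with sides $\{x:x_Q=a\}$ and $\{y:y_Q=a+b\}$, one for each unordered pair $\{a,a+b\}$. By unambiguity, $\bp(\Gamma)\le2^k\cdot2^{k-1}$. Taking both orientations of each biclique, we partition the $1$-entries of $(x,y)\mapsto f(x+y)$ into rectangles $U_l\times W_l$, for $l\in[q]$, where $q\le4^k$.

\paragraph{A short list of $0$-rectangles.} For $J\subseteq[q]$, let $X_J$ be the complement of $\bigcup_{l\in J}U_l$, and let $Y_J$ be the complement of $\bigcup_{l\notin J}W_l$. Each $X_J\times Y_J$ is a $0$-rectangle. Every $0$-rectangle $R\times R'$ lies in one of them, namely the one with $J=\{l:R\cap U_l=\emptyset\}$.

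Apply the last sentence of Theorem~\ref{thm:lifting} to $X_J\times Y_J$. The case $z=0$ shows that $X_J\cap Y_J$ has density at most $4^{-N}$. Summing over $z\in L$ gives
\[
\Pr_{x,y}[x\in X_J,\ y\in Y_J,\ x+y\in L]\le4^{-N}.
\]
Put $Y_J(x)=\{y\in Y_J:x+y\in L\}$. Let $X_J^*$ be the set of $x\in X_J$ for which $Y_J(x)$ has density greater than $2^{-N}$. By Markov's inequality, $X_J^*$ has density at most $2^{-N}$.

\paragraph{Sampling.} Let $V=\{0,1\}^N$, and choose independent uniform points $\xi_v\in\F_2^{n^2}$ for $v\in V$. Join $u$ and $v$ in $G$ if $f(\xi_u+\xi_v)=1$, and in $G^+$ if $\xi_u+\xi_v\notin L$. Then $G\subseteq G^+$. Pulling back the bicliques of $\Gamma$ shows that $\bp(G)\le q$.

Let $t=q+N+4=2^{O(\sqrt N)}$. A fixed set of density at most $2^{-N}$ contains $\xi_v$ for $t$ or more vertices $v$ with probability at most $\binom{2^N}t2^{-Nt}\le1/t!\le2^{1-t}$. So, except with probability $2^q(2^N+2)2^{1-t}\le1/4$, the following hold for all $J$:
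\begin{enumerate}
\item[(i)] fewer than $t$ vertices $v$ have $\xi_v\in X_J\cap Y_J$;
\item[(ii)] fewer than $t$ vertices $v$ have $\xi_v\in X_J^*$;
\item[(iii)] for each $u$ with $\xi_u\in X_J\setminus X_J^*$, fewer than $t$ vertices $v\ne u$ have $\xi_v\in Y_J(\xi_u)$.
\end{enumerate}
For (iii), we apply the estimate after conditioning on $\xi_u$.

Given $\xi_u$, the degree of $u$ in $G^+$ is a sum of independent indicators with total mean at most $\lambda=2^{N-n/200}=2^{N-\Theta(\sqrt N)}$. By the Chernoff bound, all degrees are at most $2\lambda$ except with probability $2^Ne^{-\lambda/3}=o(1)$. Fix a sample satisfying this degree bound and (i)--(iii). Choose $c$ and $c'$ so that $2\lambda\le2^{N-c\sqrt N}$ and $t\le\tau$.

\paragraph{Verifying the properties.} Part (a) and the degree bound in (c) are now immediate. Suppose that $G$ has no edge between $X$ and $Y$. Then $\xi(X)\times\xi(Y)$ is a $0$-rectangle, so it lies in some $X_J\times Y_J$. If $X=Y$, then $|X|<t$ by (i), which proves (b).

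In general, a pair $(u,v)\in X\times Y$ that is not an edge of $G^+$ has $\xi_v\in Y_J(\xi_u)$. By (ii), at most $t|Y|$ such pairs have $\xi_u\in X_J^*$. By (iii), every other $u\in X$ is the first entry of at most $t$ such pairs, counting $(u,u)$. This proves (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comm}]
Let $h$ be the adjacency function of $G$ on $V=\{0,1\}^N$. Then
\[
\operatorname{rank}(h)\le\Par_1(h)\le2\bp(G)\le2\tau.
\]
The ordered edges of $G^+$ include $h^{-1}(1)$, and they make up at most a $2^{-c\sqrt N}$ fraction of the inputs. By (c), each $0$-rectangle contains at most $2^{N+1}\tau$ further inputs. With $d=\lfloor N-(c+c')\sqrt N\rfloor-1$, the set $h^{-1}(1)$ and any $2^d$ $0$-rectangles therefore cover at most a $2^{1-c\sqrt N}$ fraction of the inputs. A deterministic protocol has at most $2^d$ leaves of depth at most $d$, and each is a $0$-rectangle or a $1$-rectangle.
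\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cis}]
We apply the reduction of Yannakakis \cite{Yan}. Choose $N=\Theta(\log^2m)$ so that the function $h$ of Corollary~\ref{cor:comm} has $\Par_1(h)\le m$. Take the rectangles of such a partition as vertices, join two of them if they share a row, and add isolated vertices until there are $m$.

For a row $u$, let $\mathcal K_u$ be the set of rectangles that meet it. For a column $v$, define $\mathcal I_v$ in the same way. Then $\mathcal K_u$ is a clique. The set $\mathcal I_v$ is independent, because disjoint rectangles cannot share both a row and a column. The two sets meet exactly when $h(u,v)=1$.

Let $\mathcal K=\mathcal K_u$ and $\mathcal I=\mathcal I_v$ for independent uniform $u$ and $v$. Consider a nondeterministic protocol of cost at most $d$ that never accepts an intersecting pair. The pairs $(u,v)$ it accepts form a union of at most $2^d$ $0$-rectangles of $h$. By Corollary~\ref{cor:comm}, both the acceptance probability and $\Pr[\mathcal K\cap\mathcal I\ne\emptyset]$ are $2^{-\Omega(\sqrt N)}=m^{-\Omega(1)}$. Since $d=\Omega(\log^2m)$, the corollary follows.
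\end{proof}

\end{document}
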